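# Certifying Every Pure State with Local Random Measurements on Many Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized measurements allow one to collect data first and choose the state to be certified afterwards. When each qubit is measured separately, however, GHZ-like states require exponentially many samples, and some states are hard for every non-adaptive choice of single-qubit bases. We show that this obstacle disappears when each site stores its share of several copies and measures them together in a random basis. With polynomially many copies, this one measurement certifies every pure state of $N$ sites, although the sites never communicate and know nothing about the target. Adding sitewise swap tests, we certify infidelity $\epsilon$ with $\tilde O(N/\epsilon+N^2)$ copies, in any local dimension. Conversely, for inverse-polynomial $\epsilon$, every sample-efficient protocol of this kind must store $\tilde\Omega(N/\epsilon)$ copies at a time. For inverse-polynomial $\epsilon\le 1/N$, our memory and sample costs are therefore optimal up to logarithms. A memory of $\Omega(\sqrt N)$ copies remains necessary even when the sites know the target.

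***Introduction.–*** As quantum processors and networks grow, checking what they prepare becomes a difficult problem in its own right. Its most basic form is certification: deciding whether a laboratory state is close to a given pure state. Randomized measurements [1] suit this task because the experiment does not depend on the question asked of the data. Classical shadows [2] estimate the fidelity with any target from few samples, but they need entangling gates between the sites to do so. The shadow overlap [3] certifies almost all states by single-qubit measurements, and later protocols do this with a number of copies independent of the system size [4,5].

The exceptional states are a real obstacle. Chen and Zhang [6] asked whether some estimator built from local Haar measurements can certify *all* pure states. They answered in the negative by bounding the sample fluctuation for GHZ-like states. Gupta, He and O'Donnell [7] then exhibited states that are exponentially hard for every non-adaptive single-qubit protocol, even one designed for the target. They also certified every state with $O(N/\epsilon)$ copies, but each of their measurement bases is computed from the target and from the outcomes at other sites. A different resource is local quantum memory, which lets a site measure several copies jointly. It improves the verification of Bell, graph and GHZ-like states [8,9], and it has been studied for state discrimination [10]. The extension to arbitrary targets was left open in Ref. [9].

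In this work, we prove that local memory makes local Haar measurements universal. If each site measures $\tilde O(N^2/\epsilon)$ copies at once, logarithmically many repetitions certify every pure state (Theorem 1). Sitewise swap tests lower the cost to $\tilde O(N/\epsilon+N^2)$ (Theorem 2). At high precision this matches the copy count of Ref. [7] up to logarithms, with no feedforward and no knowledge of the target. We also prove a tradeoff between memory and sample size for arbitrary measurements at the sites (Theorem 3). The mechanism behind the upper bounds is that taking many copies amplifies entanglement, and a state that is strongly entangled across every cut is easy to certify.

***Setup.–*** We consider $N\ge3$ sites, each of finite dimension at least two. A device emits independent copies of a state $\rho$, and $F_\psi(\rho)=\langle\psi|\rho|\psi\rangle$. Let $0<\epsilon\le1/2$ and $0<\delta\le1/3$. A protocol *certifies* $\psi$ with accuracy $\epsilon$ and error $\delta$ if it accepts $\rho=|\psi\rangle\langle\psi|$ and rejects every $\rho$ with $F_\psi(\rho)\le1-\epsilon$, each with probability at least $1-\delta$.

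A *site-local* protocol has $M$ rounds. In each round, every site applies a POVM to its own part of $t$ fresh copies. The sites may share classical randomness, but they have no auxiliary entanglement and exchange no messages during a round. A classical referee, who has a description of $\psi$, decides from the outcomes. The protocol is *oblivious* if the POVMs depend neither on $\psi$ nor on earlier outcomes.

In the *$t$-copy local Haar measurement*, site $i$ applies an independent Haar random unitary $U_i$ to its $t$ subsystems, of total dimension $d_i\ge2^t$. It obtains a computational-basis outcome $b_i$ and reports $|u_i\rangle=U_i^\dagger|b_i\rangle$. If a set $B$ of sites holds a state $R$, the density of $|u\rangle=\bigotimes_{i\in B}|u_i\rangle$ with respect to the uniform probability measure is the Husimi function

$$
P(R,u)=\Big(\prod_{i\in B}d_i\Big)\langle u|R|u\rangle. \tag{1}
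$$

For qubits and $t=1$, this is the measurement of Ref. [6].

We use the same letter for a unit vector and its projector, and subscripts for reduced states. For a pure state $\Theta$ on $B$ and $S\subseteq B$, let $\lambda_S(\Theta)$ be the largest eigenvalue of $\Theta_S$. A *cut* of $B$ is a nonempty proper subset $S$, and we write $k(S)=\min\{|S|,|B\setminus S|\}$. We will use the triangle inequality for the distance $\sqrt{1-F}$ [11]. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$, and all implied constants are absolute.

***Universal Certification from Many Copies.–*** A target can have cuts of many different strengths, so no single choice of $t$ need make each of them either negligible or strongly entangled. We handle this in five steps. Fix parameters

$$
0<\eta\le\frac1{32N^2\ln^2N},\qquad \epsilon_0=\eta N\ln N,\qquad t=\Big\lceil\frac{C_0\ln N}{\eta}\Big\rceil, \tag{2}
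$$

where $C_0\ge1536$ is a sufficiently large constant.

**Step 1.** We divide the sites into internally entangled blocks, in analogy with the expander decomposition of a graph [12]. Among all partitions of the sites and all unit vectors $|\phi\rangle=\bigotimes_B|\phi_B\rangle$ that are products over the blocks, choose one maximizing

$$
|\langle\phi|\psi\rangle|^2\exp\Big(-\frac\eta2\sum_B|B|\log_2|B|\Big). \tag{3}
$$

Comparison with the one-block partition gives $|\langle\phi|\psi\rangle|^2\ge e^{-(\eta/2)N\log_2N}\ge1-\epsilon_0$. Since $\phi_B$ is optimal given the other factors, the partial inner product satisfies $\langle\phi_{B^c}|\psi\rangle=\langle\phi|\psi\rangle\,|\phi_B\rangle$. Hence

$$
|\langle\phi|\psi\rangle|^2\ge1-\epsilon_0,\qquad \psi_B\ge(1-\epsilon_0)\phi_B. \tag{4}
$$

Now split $B$ along a cut $S$ and replace $\phi_B$ by its normalized leading Schmidt term. By the same identity, the squared overlap is multiplied by $\lambda_S(\phi_B)$. The sum in Eq. (3) decreases by $|B|H_2(|S|/|B|)\ge2k(S)$, where $H_2$ is the binary entropy. Maximality therefore implies

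$$
\lambda_S(\phi_B)\le e^{-\eta k(S)}\quad\text{for every cut $S$ of every block $B$.} \tag{5}
$$

Only the referee uses this partition.

**Step 2.** We cannot replace $\psi$ by $\phi$, because $t\epsilon_0\gg1$. Instead, as in the shadow overlap [3], we condition on the outcomes $v=(u_i)_{i\notin B}$ outside a block. When $\rho=\psi$, the block is left in the pure state $|\Theta_v\rangle\propto\langle v|\psi^{\otimes t}\rangle$, and $\mathbb E_v\Theta_v=\psi_B^{\otimes t}$.

The outside measurement is unlikely to disentangle the block. Using only Eqs. (2), (4) and (5), we prove in the supplementary material that

$$
\mathbb E_v\,\lambda_S(\Theta_v)\le e^{-t\eta k(S)/16}. \tag{6}
$$

Define

$$
Z(\Theta)=\sum_{\text{cuts }S\text{ of }B}\lambda_S(\Theta)^{1/8}.
$$

At most $2N^k$ cuts have $k(S)=k$. Jensen's inequality and Eq. (2) thus give

$$
\mathbb E_v Z(\Theta_v)\le2\sum_{k\ge1}N^kN^{-12k}\le10^{-4}. \tag{7}
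$$

**Step 3.** If $Z(\Theta)$ is small, local Haar outcomes can test the overlap with $\Theta$. We use a truncated form of the linear cross-entropy statistic [13],

$$
Y_\Theta(u)=\min\{P(\Theta,u),50\}.
$$

Let $\mathbb E_R$ denote the expectation when $R$ is measured. A calculation of the second and third moments, given in the supplementary material, shows that if $Z(\Theta)\le0.01$ and $N2^{-t}\le10^{-3}$, then

$$
\mathbb E_\Theta Y_\Theta\ge1.9,\qquad \mathbb E_RY_\Theta\le1.01+\langle\Theta|R|\Theta\rangle\quad\text{for every state }R. \tag{8}
$$

The condition on $t$ follows from Eq. (2).

**Step 4.** The referee can now imitate a joint test on a whole block. Let $0\le\Pi_B\le I$ be any operator on the $t$ copies of $B$ such that

$$
\operatorname{tr}[\Pi_B\psi_B^{\otimes t}]\ge1-10^{-4}. \tag{9}
$$

Call $v$ *good* if $\Theta_v$ is defined, $Z(\Theta_v)\le0.01$, and $\langle\Theta_v|I-\Pi_B|\Theta_v\rangle\le0.01$. Define the estimator

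$$
\tilde\xi_B(u)=\begin{cases}Y_{\Theta_v}(u_B),&v\text{ good},\\ 0,&\text{otherwise}.\end{cases} \tag{10}
$$

When $\rho=\psi$, Eqs. (7) and (9) and Markov's inequality show that $v$ is good with probability at least $0.98$. The mean of $\tilde\xi_B$ is then at least $1.86$. If $F_\psi(\rho)\ge1-10^{-6}/t$, the trace distance between $\rho^{\otimes t}$ and $\psi^{\otimes t}$ is at most $10^{-3}$, so the mean is still at least $1.8$.

For a general lab state, let $R_v$ be the actual state of the block given $v$. For good $v$,

$$
\langle\Theta_v|R_v|\Theta_v\rangle\le2\big\|R_v^{1/2}\Pi_B|\Theta_v\rangle\big\|^2+2\big\|(I-\Pi_B)|\Theta_v\rangle\big\|^2\le2\operatorname{tr}[\Pi_BR_v]+0.02.
$$

The average of $R_v$ under the actual distribution of $v$ is $\rho_B^{\otimes t}$. By Eq. (8),

$$
\mathbb E\,\tilde\xi_B\le1.03+2\operatorname{tr}[\Pi_B\rho_B^{\otimes t}]. \tag{11}
$$

The referee accepts if the sample mean of every $\tilde\xi_B$ exceeds $1.5$. These estimators lie in $[0,50]$, so Hoeffding's inequality applies. With $M=O(\log(N/\delta))$ rounds and error at most $\delta/2$, the referee

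$$
\begin{aligned}
&\text{accepts if }F_\psi(\rho)\ge1-10^{-6}/t,\\
&\text{rejects if }\operatorname{tr}[\Pi_B\rho_B^{\otimes t}]\le0.1\text{ for some }B.
\end{aligned} \tag{12}
$$

**Step 5.** Take $\eta=10^{-5}\epsilon/(N\ln N)^2$, so that $\epsilon_0\le10^{-5}\epsilon/N$. Let $\Pi_B$ project onto the event that, when $\{\phi_B,I-\phi_B\}$ is measured on each copy, the second outcome occurs at most $\epsilon t/(4N)$ times. Equation (4) and Markov's inequality give Eq. (9).

Suppose $F_\psi(\rho)\le1-\epsilon$. Then $1-F_\phi(\rho)\ge(\sqrt\epsilon-\sqrt{\epsilon_0})^2\ge\epsilon/2$. Since $I-\phi\le\sum_B(I-\phi_B)$, some block gives the second outcome with probability $p\ge\epsilon/(2N)$ per copy. Chebyshev's inequality yields $\operatorname{tr}[\Pi_B\rho_B^{\otimes t}]\le4/(pt)\le0.1$. Together with Eq. (12), this proves our first result.

**Theorem 1.** *There are*

$$
t=O\Big(\frac{N^2\log^3N}{\epsilon}\Big),\qquad M=O\Big(\log\frac N\delta\Big),
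$$

*independent of the target and of the local dimensions, such that $M$ rounds of the $t$-copy local Haar measurement certify every pure state $\psi$ with accuracy $\epsilon$ and error $\delta$. Every $\rho$ with $F_\psi(\rho)\ge1-10^{-6}/t$ is also accepted with probability at least $1-\delta$.*

Replacing $\delta$ by $\delta/L$, one data set certifies any $L$ targets chosen independently of the data, at a cost logarithmic in $L$. The proof uses only the first three moments of the vectors $u_i$. For qubits, each $U_i$ can therefore be a random Clifford circuit [14], with $O(t^2)$ gates inside site $i$.

***Example: GHZ States.–*** Consider the GHZ state in an arbitrary local basis, which requires exponentially many samples when $t=1$ [6]. Every cut has $\lambda_S(\psi^{\otimes t})=2^{-t}$, so $Z(\psi^{\otimes t})\le2^{N-t/8}$ and no decomposition is needed. For $t\ge\max\{8(N+7),2/\epsilon\}$, Eq. (8) separates the target, with mean at least $1.9$, from every state of fidelity at most $1-\epsilon$, with mean at most $1.15$. Thus $O((N+1/\epsilon)\log(1/\delta))$ copies suffice.

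***Fewer Copies with Swap Tests.–*** Step 5 loses a factor of $N$ because it treats the errors of different blocks separately. To avoid this, we add rounds in which every site measures the swap operator on its parts of two copies. These rounds are also oblivious. By multiplying the signs within each block, the referee runs the product test [15] for a partition chosen after the experiment. A lab state that passes is close to a pure product over the blocks, and it remains to compare its factors with those of $\phi$. The supplementary material carries this out.

**Theorem 2.** *If $O((1/\epsilon+N\log N)\log(1/\delta))$ rounds of sitewise swap tests are added, Theorem 1 holds with*

$$
t=O\Big(\frac{N\log^2N}{\epsilon}+N^2\log^3N\Big).
$$

*The total number of copies is $O(t\log(N/\delta))$.*

***Protocol Independent Bound.–*** One might hope that better measurements would work with two copies, or with $\log N$ copies. The next result rules this out.

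**Theorem 3.** *There is a constant $c>0$ with the following property. Suppose every pure state of $N$ qubits can be certified with accuracy $\epsilon$ and error $1/3$ by a site-local protocol with $M$ rounds of at most $t$ copies.*

*(a) If one oblivious measurement serves all targets, then*

$$
\min\{t,\ \epsilon t+\ln(2M)\}\,\ln\frac{NM}{\epsilon}\ge cN. \tag{13}
$$

*(b) Even if the POVMs depend on the target and on all outcomes of earlier rounds,*

$$
t\,(t+\ln M)\ge cN. \tag{14}
$$

The proof is in the supplementary material. Following Ref. [7], the hard targets are superpositions of random product states. With too little memory, the outcomes reveal which branches are present and lose their relative signs.

Take $\epsilon\ge1/\mathrm{poly}(N)$. If $M\le\mathrm{poly}(N)$, Eq. (13) gives $t=\Omega(N/(\epsilon\log N))$. An oblivious protocol can also be regarded as a single round on all its copies, so the same bound holds for the total number of copies, whatever the memory. Combined with Theorem 2, this shows that for $1/\mathrm{poly}(N)\le\epsilon\le1/N$, both the optimal number of copies and the least memory allowing polynomially many rounds are $\tilde\Theta(N/\epsilon)$.

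***Discussions.–*** The obstacle found in Ref. [6] is a limitation of local memory. With enough memory, sites that never interact can produce a classical record that certifies any pure state. With fixed $t$, exponentially many rounds are needed for some targets, however the site-local measurements are designed.

Our results concern sample complexity. The referee must solve the maximization in Eq. (3) and evaluate amplitudes of $\psi^{\otimes t}$, and we give no efficient algorithm for either. We also assume independent copies and ideal memories, and acceptance is guaranteed only up to infidelity of order $1/t$.

Two quantitative questions remain open. At constant $\epsilon$, the memory needed for oblivious certification lies between $\tilde\Omega(N)$ and $\tilde O(N^2)$. The restriction on $\eta$ in Eq. (2) arises because Step 2 allows an arbitrary measurement outside a block, so exploiting its randomness may help. For target-dependent measurements, we do not know whether the $\sqrt N$ in Eq. (14) can be raised to $N$.

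---

# Supplementary Material

### Entanglement of a block after the other sites are measured

We prove Eq. (6). The argument passes from one copy to $t$ copies through the partial transpose, a device familiar from Rains' bounds on entanglement distillation [16].

Fix a cut $S$ of a block $B$ and put $h=\eta k(S)/2$. Equations (2) and (5) give

$$
h\le\tfrac13,\qquad \lambda_S(\phi_B)\le e^{-2h}\le1-h,\qquad \epsilon_0^2\le\frac\eta{32}\le\frac h{16}.
$$

Write the Schmidt decomposition as $|\phi_B\rangle=\sum_j\sqrt{p_j}\,|jj\rangle$. Add the $p_j$ in decreasing order until their sum $q$ first reaches $h$, and let $J$ be the set of indices used. Either $q$ is the largest $p_j$ or $q<2h$. In both cases $h\le q\le1-h$.

Put $a_j=\sqrt{p_j/q}$ for $j\in J$ and $b_l=\sqrt{p_l/(1-q)}$ for $l\notin J$. The vectors $|e_0\rangle=\sum_{j\in J}a_j|jj\rangle$ and $|e_1\rangle=\sum_{l\notin J}b_l|ll\rangle$ are orthonormal. Define

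$$
X=|e_0\rangle\langle e_1|+|e_1\rangle\langle e_0|-\sum_{j\in J,\ l\notin J}a_jb_l\big(|jl\rangle\langle jl|+|lj\rangle\langle lj|\big).
$$

The sum is supported on a subspace orthogonal to $e_0$ and $e_1$, so $\|X\|\le1$. The partial transpose on $B\setminus S$, in the Schmidt basis, is

$$
X^\Gamma=-\sum_{j\in J,\ l\notin J}a_jb_l\big(|jl\rangle-|lj\rangle\big)\big(\langle jl|-\langle lj|\big).
$$

Thus $-2I\le X^\Gamma\le0$. By Eq. (4), $\psi_B=(1-\epsilon_0)\phi_B+\epsilon_0\tau$ for some state $\tau$, and so

$$
\operatorname{tr}[X\psi_B]\ge2\sqrt{q(1-q)}-2\epsilon_0\ge\tfrac32\sqrt h-\tfrac12\sqrt h=\sqrt h.
$$

Let $W=I+(\sqrt h/4)X$. Then $W>0$ and $0\le W^\Gamma\le I$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,

$$
\operatorname{tr}[W^{-1}\psi_B]\le1-\frac h4+\frac h8=1-\frac h8. \tag{S1}
$$

Let $\omega$ be any pure state of the $t$ copies of $B$ that is a product across the cut $S$. Its partial transpose is again a state, so

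$$
\langle\omega|W^{\otimes t}|\omega\rangle=\operatorname{tr}\big[\omega^\Gamma(W^\Gamma)^{\otimes t}\big]\le1.
$$

The Cauchy–Schwarz inequality gives $|\langle\omega|\Theta\rangle|^2\le\langle\Theta|(W^{-1})^{\otimes t}|\Theta\rangle$ for every $\Theta$. The maximum of the left side over $\omega$ is $\lambda_S(\Theta)$. Averaging with $\mathbb E_v\Theta_v=\psi_B^{\otimes t}$ and using Eq. (S1), we obtain

$$
\mathbb E_v\lambda_S(\Theta_v)\le\big(\operatorname{tr}[W^{-1}\psi_B]\big)^t\le e^{-th/8},
$$

which is Eq. (6). ∎

### Moments of the Husimi function

We prove Eq. (8). A uniformly random unit vector in dimension $d$ satisfies

$$
\int du\,\big(d\,|u\rangle\langle u|\big)^{\otimes r}=\frac{d^r}{d(d+1)\cdots(d+r-1)}\sum_{\pi\in\mathfrak S_r}\pi, \tag{S2}
$$

where $\pi$ permutes the tensor factors. Write $w(u)=P(\Theta,u)$. For $r=2$ we get

$$
\mathbb E_Rw=\kappa\sum_{S\subseteq B}\operatorname{tr}[R_S\Theta_S],\qquad \kappa=\prod_{i\in B}\frac{d_i}{d_i+1}\in[1-N2^{-t},1].
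$$

The terms $S=\emptyset$ and $S=B$ equal $1$ and $\langle\Theta|R|\Theta\rangle$. Every other term lies between $0$ and $\lambda_S(\Theta)\le\lambda_S(\Theta)^{1/8}$. Hence

$$
\mathbb E_Rw\le1+\langle\Theta|R|\Theta\rangle+Z(\Theta),\qquad \mathbb E_\Theta w\ge2\kappa\ge1.998. \tag{S3}
$$

Since $Y_\Theta\le w$, this proves the second part of Eq. (8).

For $r=3$, Eq. (S2) gives

$$
\mathbb E_\Theta w^2=\int du\,w^3\le\sum_{\pi\in\mathfrak S_3^B}|T_\pi|,\qquad T_\pi=\langle\Theta^{\otimes3}|\textstyle\bigotimes_i\pi_i|\Theta^{\otimes3}\rangle.
$$

Each $T_\pi$ is a tensor network with three kets and three bras. Ket $a$ and bra $b$ share exactly the indices in $S_{ab}=\{i:\pi_i(a)=b\}$. Contracting these indices first produces the reduced state $\Theta_{B\setminus S_{ab}}$, whose Hilbert–Schmidt norm is at most $\lambda_{S_{ab}}(\Theta)^{1/2}$. Here $\lambda_\emptyset=\lambda_B=1$.

Absorb the other four tensors one at a time, contracting all shared indices at each step. They have unit norm, so by Cauchy–Schwarz the norm never increases. Thus $|T_\pi|\le\lambda_{S_{ab}}(\Theta)^{1/2}$ for all $a,b$. Taking a geometric mean,

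$$
|T_\pi|\le\prod_{a,b\in\{1,2\}}\lambda_{S_{ab}}(\Theta)^{1/8}.
$$

These four sets determine $\pi$. Therefore

$$
\mathbb E_\Theta w^2\le\Big(\sum_{S\subseteq B}\lambda_S(\Theta)^{1/8}\Big)^4=(2+Z(\Theta))^4.
$$

Finally, $\min\{w,50\}\ge w-w^2/200$. With Eq. (S3), this gives $\mathbb E_\Theta Y_\Theta\ge1.998-2.01^4/200>1.9$. ∎

### Certification with swap tests

We prove Theorem 2 using two known results. Both hold in arbitrary finite dimensions.

*Product test* (Ref. [15], Theorem 1). Suppose the largest squared overlap of a multipartite pure state with a product state is $1-e$. Perform a swap test on each party's parts of two copies. Then some test gives the antisymmetric outcome with probability at least $11e/512$.

*Hilbert–Schmidt test* (Ref. [17], Theorem 1.4, with the error reduced by repetition). For a known state $\sigma$, a joint measurement on $O(1/\theta^2)$ copies of $\sigma'$ distinguishes $\sigma'=\sigma$ from $\|\sigma'-\sigma\|_2>\theta$, with both error probabilities at most $10^{-4}$.

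Set

$$
\epsilon'=\min\Big\{\epsilon,\frac1{N\ln N}\Big\},\qquad \eta=\frac{10^{-6}\epsilon'}{N\ln N},\qquad \theta=\frac12\sqrt{\frac{\epsilon'}N}.
$$

Then Eq. (2) holds, $\epsilon_0=10^{-6}\epsilon'$, and $t$ has the size claimed in Theorem 2. For $C_0$ large enough, $t$ copies suffice for the Hilbert–Schmidt test with $\sigma=\psi_B$ and this $\theta$. Let $\Pi_B$ be its accepting operator. It satisfies Eq. (9), so Eq. (12) applies.

Say that a swap round *fails* if the product of the signs in some block is $-1$. This has probability

$$
f(\rho)=1-\operatorname{tr}\Big[\rho^{\otimes2}\bigotimes_B\frac{I+\mathrm{SWAP}_B}2\Big]\le1-F_\phi(\rho)^2.
$$

The referee accepts if the test of Step 4 accepts and the fraction of failed swap rounds is at most $6\epsilon_0$. By Chernoff's bound, $O(\epsilon_0^{-1}\log(1/\delta))$ swap rounds separate $f\le4\epsilon_0$ from $f>8\epsilon_0$ with error at most $\delta/2$.

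Suppose first that $F_\psi(\rho)\ge1-10^{-6}/t$. Since $1/t\le\epsilon_0$, the triangle inequality gives $F_\phi(\rho)\ge1-2\epsilon_0$. Thus $f(\rho)\le4\epsilon_0$, and the referee accepts with probability at least $1-\delta$.

Now suppose that $F_\psi(\rho)\le1-\epsilon'$. If $f(\rho)>8\epsilon_0$, the swap rounds reject, so assume $f(\rho)\le8\epsilon_0$. A round that does not fail has total sign $+1$, which implies $\operatorname{tr}\rho^2\ge1-16\epsilon_0$. The top eigenvector $\chi$ of $\rho$ therefore satisfies $\rho\ge(1-16\epsilon_0)\chi$, and

$$
f(\chi)\le\frac{8\epsilon_0}{(1-16\epsilon_0)^2}\le9\epsilon_0.
$$

Let $\phi'=\bigotimes_B\phi'_B$ be a product over the blocks with maximal overlap with $\chi$. The product test, with the blocks as parties, gives $|\langle\phi'|\chi\rangle|^2\ge1-419\epsilon_0$. The optimality argument for Eq. (4) also gives $\chi_B\ge(1-419\epsilon_0)\phi'_B$. Consequently,

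$$
F_{\phi'}(\rho)\ge1-500\epsilon_0,\qquad \rho_B\ge(1-500\epsilon_0)\phi'_B. \tag{S4}
$$

By the triangle inequality,

$$
\sum_B\big(1-|\langle\phi_B|\phi'_B\rangle|^2\big)\ge1-|\langle\phi|\phi'\rangle|^2\ge\big(\sqrt{\epsilon'}-\sqrt{\epsilon_0}-\sqrt{500\epsilon_0}\big)^2\ge\frac{\epsilon'}2.
$$

Some block thus has $\|\phi_B-\phi'_B\|_2^2=2(1-|\langle\phi_B|\phi'_B\rangle|^2)\ge\epsilon'/N$. Equations (4) and (S4), together with $\epsilon'\le1/N$, give

$$
\|\rho_B-\psi_B\|_2\ge\sqrt{\epsilon'/N}-1002\epsilon_0>\theta.
$$

Hence $\operatorname{tr}[\Pi_B\rho_B^{\otimes t}]\le10^{-4}$, and the referee rejects by Eq. (12). ∎

### Tradeoff between memory and sample size

We prove Theorem 3. We may assume that every round uses exactly $t$ copies, since extra copies can be ignored.

**The hard states.** Let $n=\lceil N/2\rceil$ and let $1\le K<2^{\lfloor N/2\rfloor}$ be an integer. For $s=0,\dots,K$, define

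$$
|c_s\rangle=|\chi_1^s\rangle\otimes\cdots\otimes|\chi_n^s\rangle\otimes|s\rangle.
$$

The $\chi_i^s$ are independent and uniform among the six Pauli eigenstates. The remaining qubits hold $s$ in binary, so the $c_s$ are orthonormal. Put

$$
|\psi_\pm\rangle=\sqrt{1-\epsilon}\,|c_0\rangle\pm\sqrt{\epsilon/K}\sum_{s=1}^K|c_s\rangle.
$$

Their fidelity is $(1-2\epsilon)^2\le1-\epsilon$. A protocol certifying $\psi_+$ must therefore produce records whose distributions under $\psi_+$ and $\psi_-$ have total variation distance at least $1/3$.

For a string $x\in\{0,\dots,K\}^t$, let $|x|$ count its nonzero entries, and put $|c_x\rangle=\bigotimes_j|c_{x_j}\rangle$. Then

$$
|\psi_\pm\rangle^{\otimes t}=\sum_x(\pm1)^{|x|}\sqrt{\mu(x)}\,|c_x\rangle,\qquad \mu(x)=(1-\epsilon)^{t-|x|}(\epsilon/K)^{|x|}.
$$

Call $x$ *simple* if its nonzero entries are distinct. The other strings have total $\mu$-weight at most $t^2/K$. Write $x\to y$ if $x$ is simple and has a nonzero entry absent from $y$. If $x,y$ are simple and $|x|,|y|$ have opposite parity, then $x\to y$ or $y\to x$.

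**Interference between two strings.** Fix the POVMs of one round. Refining them can only increase the distance, so we take their elements to be rank-one operators $|u_i\rangle\langle u_i|$, with $u_i$ not normalized. Sums over outcomes may be integrals. Each $c_x$ is a product over the sites, with factors $c_{x,i}$. Define

$$
A_i(x,y)=\sum_{u_i}|\langle u_i|c_{x,i}\rangle|\,|\langle u_i|c_{y,i}\rangle|\le1,\qquad A(x,y)=\prod_{i=1}^NA_i(x,y).
$$

Suppose $x\to y$, and let $s$ be a nonzero entry of $x$ absent from $y$. Fix all the random states whose label differs from $s$. We claim that for $i\le n$,

$$
\mathbb E_{\chi_i^s}A_i(x,y)\le\frac{23}{24}. \tag{S5}
$$

Since $s$ occurs once in $x$, we can write $\langle u_i|c_{x,i}\rangle=\langle z|\chi_i^s\rangle$ for a qubit vector $z$ depending on $u_i$. The six values of $|\langle z|\chi_i^s\rangle|^2$ are $\|z\|^2(1\pm r_a)/2$, where $r_1^2+r_2^2+r_3^2=1$. The inequality $(\sqrt{1+r}+\sqrt{1-r})/2\le1-r^2/8$ gives

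$$
\mathbb E|\langle z|\chi_i^s\rangle|\le\frac{23}{24}\frac{\|z\|}{\sqrt2}.
$$

Completeness of the POVM gives $\sum_{u_i}\|z\|^2/2=1$. The vector $c_{y,i}$ is fixed, so Cauchy–Schwarz over $u_i$ proves Eq. (S5).

**The distance in one round.** Let $G$ be any set of simple strings, and let $g_\pm$ be the parts of $|\psi_\pm\rangle^{\otimes t}$ indexed by $G$. Replacing either state by $|g_\pm\rangle\langle g_\pm|$ changes it by at most $2\sqrt{1-\mu(G)}$ in trace norm. The two resulting operators differ only in terms connecting strings of opposite parity. The total variation distance $\Delta$ in this round therefore satisfies

$$
\Delta\le2\sqrt{1-\mu(G)}+2\sum_{\substack{x,y\in G\\ |x|\text{ even},\ |y|\text{ odd}}}A(x,y). \tag{S6}
$$

Put $\beta=(100M)^{-2}$. If $\mu(G)\ge1-2\beta$, the first term contributes less than $0.03$ over $M$ rounds.

**Part (a).** If $t>N/\epsilon$, Eq. (13) is immediate. Otherwise set

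$$
K=\lceil t^2/\beta\rceil,\qquad m=\min\big\{t,\lceil6\epsilon t+\log_2(1/\beta)\rceil\big\}.
$$

If $K\ge2^{\lfloor N/2\rfloor}$, then $\ln(NM/\epsilon)=\Omega(N)$ and Eq. (13) again holds. In the remaining case, let $G$ consist of the simple strings with $|x|\le m$. Under $\mu$, the count $|x|$ is binomial with mean $\epsilon t$. The Chernoff bound $\Pr[|x|\ge a]\le2^{-a}$, valid for $a\ge6\epsilon t$, gives $\mu(G)\ge1-2\beta$. Also $|G|\le(tK+1)^m$.

The POVMs do not depend on the $\chi_i^s$. For each value of the shared randomness, we can thus average Eq. (S6) over these states using Eq. (S5), and then sum over the rounds. This gives

$$
\frac13\le0.03+2M(tK+1)^{2m}\Big(\frac{23}{24}\Big)^n.
$$

Since $\ln(tK+1)=O(\ln(NM/\epsilon))$ and $m\ge1$, we obtain $m\ln(NM/\epsilon)=\Omega(N)$. Finally, $m=O(\min\{t,\epsilon t+\ln(2M)\})$, which proves Eq. (13).

**Part (b).** We need one choice of the $\chi_i^s$ that defeats all POVMs. We extend the counting argument of Ref. [7] to $t$ copies. Set

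$$
r=500\cdot36^t,\qquad K=\lceil2rt^2/\beta\rceil,
$$

so that $\ln(K+1)=O(t+\ln M)$. Suppose Eq. (14) fails for a sufficiently small $c$. Then $K<2^{\lfloor N/2\rfloor}$ and

$$
M(K+1)^{2t}e^{-n/100}\le0.1. \tag{S7}
$$

Given POVMs for one round, call $x$ *ambiguous* if there is a string $y$ with $x\to y$ and $A(x,y)>0.99^n$. Suppose the ambiguous strings have weight greater than $\beta$. We can then choose such pairs $(x^1,y^1),\dots,(x^r,y^r)$ so that no nonzero entry of $x^j$ occurs in an earlier pair. Indeed, the earlier pairs contain at most $2rt$ nonzero labels, and the strings containing any of them have weight at most $2rt^2/K\le\beta$.

At a site $i\le n$, the function $A_i$ is a table indexed by two lists of $t$ Pauli eigenstates. Round its entries up to multiples of $0.01$, obtaining $\bar A_i$. As the POVM varies, at most $101^{36^t}$ tables arise. Each satisfies Eq. (S5) with $0.97$ in place of $23/24$.

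Fix such tables at all $n$ sites. Fix also a sequence of pairs with $x^j\to y^j$ and the above property of the labels. Average first over the states of a label that occurs in $x^r$ but not in $y^r$. The earlier pairs do not involve this label. Continuing backwards gives

$$
\mathbb E\prod_{j=1}^r\prod_{i=1}^n\bar A_i(x^j,y^j)\le0.97^{nr}.
$$

By Markov's inequality and a union bound over sequences and tables, the probability that some POVMs have ambiguous weight greater than $\beta$ is at most

$$
(K+1)^{2tr}\,101^{36^tn}\Big(\frac{0.97}{0.99}\Big)^{nr}\le\Big[(K+1)^{2t}e^{-n/100}\Big]^r<1.
$$

Fix states $\chi_i^s$ for which this does not happen. For any POVMs, let $G$ be the set of simple strings that are not ambiguous. Then $\mu(G)\ge1-2\beta$, and every term of the sum in Eq. (S6) is at most $0.99^n\le e^{-n/100}$. By Eq. (S7), $M\Delta\le0.23$ for every choice of POVMs.

This bound is uniform, so we may couple the two records round by round even when the POVMs depend on earlier outcomes. Their total variation distance is at most $0.23<1/3$, a contradiction. ∎
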